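\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\opt}{\mathtt{OPT}}
\newcommand{\alg}{\mathtt{ALG}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\calq}{\mathcal{Q}}
\newcommand{\calw}{\mathcal{W}}
\newcommand{\calc}{\mathcal{C}}

\title{Static Pricing for Revenue Maximization with Submodular Buyers:\\
A Tight $\Theta(\log\theta\cdot\log^*\theta)$ Competitive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts item prices to buyers who arrive one at a time, and each buyer purchases a favorite bundle of the unsold items. Valuations are monotone submodular and unknown to the seller. An adversary fixes the valuations, the tie-breaking rules and the arrival order in advance, subject to known upper and lower bounds on the value per item, whose ratio is $\theta$. Revenue is measured against the optimal social welfare.

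We determine, up to constant factors, how much the seller loses by never changing prices. When every unit may carry its own price, the optimal competitive ratio of randomized static pricing is $\Theta(\log\theta\cdot\log^*\theta)$ in the worst case over the number of items. The optimal ratio of dynamic pricing is $\Theta(\log\theta)$. One random price shared by all items is $O(\log^2\theta)$-competitive, which is the best possible for such rules up to a factor $O(\log\log\theta)$. The same bounds hold with the number of items $K$ in place of $\theta$ if the seller instead knows the optimal welfare within a factor of two. For submodular buyers, this improves the static guarantee $2^{O(\sqrt{\log K\log\log K})}$ of Balcan, Blum and Mansour and the dynamic guarantee $O(\log^2K)$ of Chakraborty, Huang and Khanna to their optimal orders.
\end{abstract}

\section{Introduction}

In an online combinatorial auction with posted prices, a seller offers a limited stock of items to a sequence of buyers. Each buyer sees the prices of the remaining items, purchases a bundle of maximum utility, and leaves. We consider a seller who wants revenue and has no statistical model of the buyers. The seller knows only that no item is worth more than $U$, and that an optimal allocation has value at least $L$ per allocated item. We write $\theta=U/L$.

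A dynamic pricing algorithm may quote new prices to every buyer. A static algorithm draws one price vector at the start and keeps it, so the price of an item does not depend on who asks for it or when. Sun, Nekouyan Jazi, Tan and Boutaba~\cite{SNTB} showed that this restriction is free when the items are identical and each buyer wants one unit. In that case a random static price has the optimal competitive ratio $1+\ln\theta$, for revenue as well as for welfare. They proposed static pricing for online combinatorial auctions as a direction for further work.

Revenue is much harder to guarantee when buyers purchase bundles. A buyer may replace many items by a few valuable ones, and whether those are still available depends on how earlier buyers reacted to the same prices. For $K$ items and a known estimate of the optimal welfare, Balcan, Blum and Mansour~\cite{BBM} obtained the static guarantee $2^{O(\sqrt{\log K\log\log K})}$ for subadditive buyers, and noted that nothing better was known even for submodular buyers. Chakraborty, Huang and Khanna~\cite{CHK} obtained $O(\log^2K)$ with dynamic prices. To our knowledge these are still the best published guarantees for an arbitrary number of unknown submodular buyers, and the best lower bound is $\Omega(\log K)$. This leaves the following question.
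\begin{center}
\textit{How much revenue can static prices guarantee from unknown submodular buyers,\\ and how far is this from the guarantee of dynamic prices?}
\end{center}
We answer both parts up to constant factors. Static prices are strictly weaker, and the gap is the iterated logarithm $\Theta(\log^*\theta)$.

\begin{table}[t]
\caption{Competitive ratios for revenue with unknown monotone submodular buyers in a fixed adversarial order. There are $K$ items in unit supply, and the optimal welfare is known within a factor of two (Corollary~\ref{cor:K}). Under Assumption~\ref{ass:bounded}, the last column holds with $\theta$ in place of $K$, in the worst case over $K$. The earlier lower bound in every row is $\Omega(\log K)$~\cite{BBM}.}
\label{tab:results}
\centering\small
\renewcommand{\arraystretch}{1.5}
\vspace{0.2cm}
\begin{tabular}{|l||c|c|}
\hline
Pricing class & Earlier upper bound & This paper\\ \hline\hline
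Dynamic item prices & $O(\log^2K)$~\cite{CHK} & $\Theta(\log K)$ (Theorem~\ref{thm:dyn})\\ \hline
Static item prices & $2^{O(\sqrt{\log K\log\log K})}$~\cite{BBM} & $\Theta(\log K\cdot\log^*K)$ (Theorems~\ref{thm:ub} and~\ref{thm:lb})\\ \hline
One static price & $2^{O(\sqrt{\log K\log\log K})}$~\cite{BBM} & $O(\log^2K)$, $\Omega\bigl(\frac{\log^2K}{\log\log K}\bigr)$ (Theorem~\ref{thm:single})\\ \hline
\end{tabular}
\end{table}

\subsection{Our Contributions}

Our results concern monotone submodular buyers whose valuations, tie-breaking rules and order are fixed before prices are drawn. Table~\ref{tab:results} lists them.

\smallskip
\noindent\textbf{Order-optimal pricing algorithms.} We give a static algorithm with competitive ratio $O(\log\theta\cdot\log^*\theta)$. It prices each unit separately. We prove a matching lower bound, with $\theta^3$ items, for every distribution over price vectors. We also give a dynamic algorithm with ratio $O(\log\theta)$, which is optimal in order even for a single item. Finally, one price for all items already achieves $O(\log^2\theta)$. We have not optimized constants, and the constant in Theorem~\ref{thm:ub} is large.

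\smallskip
\noindent\textbf{Insights.} The equivalence between static and dynamic pricing found in~\cite{SNTB} almost extends to submodular buyers, but it fails by an unbounded factor. The cause is a small stock of valuable substitutes, which an unfavorable arrival order can steer to exactly those buyers who would otherwise pay the most. Our static algorithm counters this by withholding a random fraction of the items. It must guess how scarce the items are, and $\Theta(\log^*\theta)$ ranges of scarcity have to be treated separately. Submodularity matters here: for the larger class of XOS valuations, one static price loses a factor $2^{\Omega(\sqrt{\log K})}$~\cite{CHK}.

\smallskip
\noindent\textbf{Techniques.} The usual analysis of posted prices compares one run of the market with the optimum. We run the same buyers against a long sequence of price vectors and expand each buyer's value for the union of her purchases. This reduces the analysis to an inequality about one item. We prove that inequality by a charging argument on dyadic intervals, and a random shift lets one family of price distributions pay for all interval lengths at once. The lower bound shows that a price vector which performs well at one level of scarcity can perform well at only exponentially many others.

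\subsection{Related Work}

\noindent\textbf{Adversarial online selection and assignment.} Sun et al.~\cite{SNTB} study static pricing for one item with many copies and, with the welfare objective, for unit-demand buyers and for convex production costs. Ma and Simchi-Levi~\cite{MS} study online assignment and randomize separately for each unit of stock. Fixing all prices except one and studying the resulting threshold is standard in the analysis of \textsc{Ranking}~\cite{DJK,EFFS}. Our Lemma~\ref{lem:threshold} is a version of that argument.

\smallskip
\noindent\textbf{Item pricing for revenue.} The closest works are~\cite{BBM} and~\cite{CHK}. The dynamic algorithm of~\cite{CHK} combines a random price floor with a fresh random price for each buyer. Ours has the same outline, with an independent floor for each item. Random scaling of prices is a known way to turn utility into revenue~\cite{BBM,CTT}. Independent random static prices also appear in~\cite{CHK}, with a guarantee that grows linearly in the number of buyers. The single-price lower bounds of~\cite{BBM,CHK} use XOS buyers who switch to smaller bundles of higher value per item, and our hard instances use a similar switch. Anshelevich and Sekar~\cite{AS} obtain a polylogarithmic guarantee for static prices and XOS buyers when the seller knows the valuations.

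\smallskip
\noindent\textbf{Bayesian posted pricing.} With known distributions, static prices obtain half of the optimal welfare for XOS buyers~\cite{FGL}. Huang~\cite{Huang} shows that a large supply does not improve this factor, using instances in which backup items divert demand. Chawla et al.~\cite{CCD} approximate revenue benchmarks by prices that change between buyers. Our sequence of rapidly decreasing sale probabilities resembles the doubly exponential sequence of D\"utting, Kesselheim and Lucier~\cite{DKL}.

\section{Online Combinatorial Auction with Submodular Buyers}

A seller has $K$ items, one unit of each. Copies of a good count as separate items. Buyers $n=1,\dots,N$ arrive in order. Buyer $n$ has a private valuation $v_n:2^{[K]}\to\mathbb{R}_{\ge0}$ with $v_n(\emptyset)=0$. It is monotone and submodular, that is, the marginal value $v_n(j\mid S):=v_n(S\cup\{j\})-v_n(S)$ is non-negative and non-increasing in $S$.

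Prices lie in $(0,\infty]$, and an infinite price withholds the item. Each buyer purchases a bundle of unsold items that maximizes value minus total price. She breaks ties by a fixed linear order on bundles. An instance $I$ consists of the valuations, the tie-breaking orders and the arrival order, all fixed before the seller's random choices.

Let $(O_1,\dots,O_N)$ be an allocation of maximum welfare $\opt(I)=\sum_nv_n(O_n)$, and let $O=\bigcup_nO_n$. No buyer pays more than her value, so $\opt(I)$ bounds the revenue of any pricing scheme. Let $\alg(I)$ be the revenue of an algorithm, and let $\alg_j(I)$ be the part earned from item $j$. The competitive ratio is $\sup_I\opt(I)/\ex[\alg(I)]$. We usually omit $I$.

\begin{ass}\label{ass:bounded}
The seller knows $0<L\le U$ such that $v_n(\{j\})\le U$ for all $n$ and $j$, and the optimal allocation can be chosen so that $\opt\ge L|O|$.
\end{ass}

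The assumption holds if every non-zero marginal value lies in $[L,U]$: take an optimal allocation with the fewest items. It also holds for unit-demand buyers with item values in $\{0\}\cup[L,U]$, as in~\cite{SNTB}.

Logarithms are to base two, and $\log^*x$ is the number of times the logarithm must be applied to bring $x$ down to at most $1$. We assume $\theta=U/L\ge4$. Let $T$ be the least power of two with $T\ge\max\{128,\log(4\theta)\}$, and define the price grid
\[
\pi_k=2^{k-1}L,\qquad k=0,1,\dots,T.
\]
Then $T=O(\log\theta)$, $\pi_0=L/2$ and $\pi_T>U$. No item is sold at a price of $\pi_T$ or more.

\subsection{Dynamic Pricing for Submodular Buyers}

Algorithm~\ref{alg:dyn} gives each item a random base price and each buyer a random multiplier. It does not need to observe any purchase.

\begin{algorithm}[ht]
\caption{Dynamic Pricing for Submodular Buyers}
\label{alg:dyn}
\begin{algorithmic}[1]
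\State independently for each item $j$, set $b_j=\infty$ with probability $1/2$, and otherwise draw $b_j$ uniformly from $\{\pi_0,\dots,\pi_{T-1}\}$;
\For{buyer $n=1,\dots,N$}
\State independently set $i_n=0$ with probability $1/2$, and otherwise draw $i_n$ uniformly from $[T]$;
\State post the price $2^{i_n}b_j$ for each unsold item $j$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:dyn}
For monotone submodular buyers under Assumption~\ref{ass:bounded}, Algorithm~\ref{alg:dyn} has competitive ratio at most $24T=O(\log\theta)$.
\end{thm}

The proof is in Appendix~\ref{app:dyn}. The order is optimal: for identical items and unit-demand buyers with values in $[L,U]$, every online algorithm has ratio at least $1+\ln\theta$, even for welfare~\cite[Lemma~2]{SNTB}.

The proof uses the fact that a buyer's multiplier is independent of the set of items left for her. Static prices do not have this property, so they need a different argument.

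\subsection{Static Pricing for Submodular Buyers}

The static algorithm selects a distribution from a fixed family and draws all prices independently from it. The family is divided into $R$ \emph{phases}. Define
\[
B_1=64,\qquad B_{r+1}=\min\{2^{B_r/8},\,T\},
\]
and let $R$ be the first index with $B_R=T$. The numbers $B_1<\dots<B_R$ are powers of two. Since $B_{r+2}\ge\min\{2^{B_r},T\}$ for $r\ge2$, we have $R=O(\log^*\theta)$. Phase $r$ divides the grid into $B_r$ blocks of $W_r=T/B_r$ levels each. Let
\[
\calq_r=\{4^{-a}:a\in\mathbb{Z},\ 2\log B_r\le a\le4\log B_r\},\qquad
g_r(u)=\begin{cases}1+u&u\ge0,\\ 2^u&u<0,\ r<R,\\ 0&u<0,\ r=R.\end{cases}
\]
For $t\in\{0,\dots,2B_r\}$ and $q\in\calq_r$, define
\begin{equation}\label{eq:F}
F_{r,t,q}(k)=q\cdot g_r(k/W_r-t)\quad\text{for }k=0,\dots,T,\qquad F_{r,t,q}(-1)=0.
\end{equation}
This function is non-decreasing and at most $B_r^{-4}(1+B_r)<1$. A price $p$ \emph{drawn from} $F_{r,t,q}$ takes values in $\{\pi_0,\dots,\pi_{T-1},\infty\}$, with $\Pr[p\le\pi_k]=F_{r,t,q}(k)$ for $0\le k<T$. The value at $k=T$ is used only in the analysis.

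\begin{algorithm}[ht]
\caption{Static Pricing for Submodular Buyers}
\label{alg:sta}
\begin{algorithmic}[1]
\State draw $r$ uniformly from $[R]$;
\State independently draw $t$ uniformly from $\{0,\dots,2B_r\}$ and $q$ uniformly from $\calq_r$;
\State independently for each item $j$, draw $p_j$ from $F_{r,t,q}$;
\State post the prices $(p_j)_{j\in[K]}$ to every buyer.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:ub}
For monotone submodular buyers under Assumption~\ref{ass:bounded}, Algorithm~\ref{alg:sta} has competitive ratio $O(TR)=O(\log\theta\cdot\log^*\theta)$.
\end{thm}

We need two lemmas. A \emph{run} is an execution of the instance under one static price vector. The first lemma relates the price at which an item sells to its marginal values.

\begin{lem}\label{lem:threshold}
Fix an item $j$ and the prices of all other items. There is $\kappa\in\{-1,\dots,T-1\}$ such that, for $0\le k\le T$, item $j$ is sold at price $\pi_k$ if and only if $k\le\kappa$. At any price at which $j$ stays unsold, the purchased bundles $S_n$ satisfy $v_n(j\mid S_n)\le\pi_{\kappa+1}$ for all $n$.
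\end{lem}

\begin{proof}
Until $j$ is bought, every buyer chooses the same bundle as when $j$ is withheld. This follows by induction on the buyers, because ties are broken by a fixed order.

Suppose that buyer $n$ buys $j$ at price $p$, and lower this price. If no earlier buyer now takes $j$, then buyer $n$ faces the same unsold items as before. Her previous bundle is now strictly better than every bundle without $j$, so she buys $j$. Hence a threshold $\kappa$ exists, and $\kappa<T$ because $\pi_T>U$.

The bundles $S_n$ are the same at all prices at which $j$ stays unsold. One such price is $\pi_{\kappa+1}$, and at that price no buyer gains by adding $j$ to her bundle.
\end{proof}

The second lemma compares the optimum with a whole sequence of runs.

\begin{lem}\label{lem:chain}
Consider runs $s=1,\dots,H$ with the same buyers. Let $S_n^s$ be the bundle of buyer $n$ in run $s$, and suppose that nothing is sold in run $H$. Whenever $j$ is unsold in run $s$, let $\tau_{j,s}\ge\max_nv_n(j\mid S^s_n)$. For $0\le s<H$, define
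\[
M_{j,s}=\min\{\tau_{j,s'}:s'>s,\ j\text{ is unsold in run }s'\}.
\]
Then $\opt\le\sum_{j\in[K]}C_j$, where
\[
C_j=\ind\{j\in O\}\,M_{j,0}+\sum_{s=1}^{H-1}\ind\{j\text{ is sold in run }s\}\,M_{j,s}.
\]
\end{lem}

\begin{proof}
Put $S_n^0=O_n$ and $Y_n^s=\bigcup_{s'>s}S_n^{s'}$, so that $Y_n^{H-1}=\emptyset$. Monotonicity, telescoping and submodularity give
\[
v_n(O_n)\le v_n(S_n^0\cup Y_n^0)=\sum_{s=0}^{H-1}\bigl[v_n(S_n^s\cup Y_n^s)-v_n(Y_n^s)\bigr]\le\sum_{s=0}^{H-1}\sum_{j\in S_n^s}v_n(j\mid Y_n^s).
\]
The set $Y_n^s$ contains $S_n^{s'}$ for every $s'>s$, so $v_n(j\mid Y_n^s)\le M_{j,s}$. Now sum over $n$, noting that the bundles $S_n^s$ are disjoint for each $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
We apply Lemma~\ref{lem:chain} to a random sequence of runs, which exists only in the analysis. We show that every item $j$ satisfies
\begin{equation}\label{eq:goal}
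\ex[C_j]\le\tfrac L2\,\ind\{j\in O\}+O(TR)\cdot\ex[\alg_j].
\end{equation}
Summing over $j$ and using $L|O|\le\opt$ then proves the theorem.

\medskip
\noindent\emph{Step 1: the schedule of runs.}
For each phase $r$, independently draw a shift $z_r$ uniformly from $\{0,\dots,B_r-1\}$ and a number $\bar q_r$ uniformly from $\{4^{-a}:a\in\mathbb{Z},\ 3\log B_r\le a\le4\log B_r\}$. Thus $B_r^{-8}\le\bar q_r\le B_r^{-6}$. We call these choices the \emph{schedule}. A \emph{node} is a triple $(r,t,D)$ with
\[
r\in[R],\qquad D\in\{1,2,4,\dots,B_r\},\qquad t\in\{0,\dots,2B_r\},\qquad t\equiv z_r\pmod D.
\]
Sort the nodes by increasing $r$, then increasing $t$, then decreasing $D$, and number them $1,\dots,H$. For the node $s=(r,t,D)$, we perform a run with all prices drawn from
\[
F_s:=F_{r,t,\bar q_rD^2}.
\]
Note that $\bar q_rD^2\in\calq_r$. Given the schedule, all prices in all runs are independent.

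The last node is $(R,2T,1)$, and in its run every price is infinite. Phase $r$ has at most $3B_r/D$ nodes of size $D$, so
\begin{equation}\label{eq:mass}
\sum_sF_s(T-1)\le\sum_r\sum_D\frac{3B_r}{D}\cdot B_r^{-6}D^2\cdot2B_r\le\sum_r12B_r^{-3}\le\frac12.
\end{equation}

\medskip
\noindent\emph{Step 2: reduction to a deterministic sum.}
Fix $j$. Condition on the schedule and on the prices of all other items in all runs, and drop the index $j$ from $M_{j,s}$ and $\tau_{j,s}$. Let $\kappa_s$ be the threshold of Lemma~\ref{lem:threshold} in run $s=(r,t,D)$. Write $D_s=D$ and $W(s)=W_r$, and set
\[
\tau_s=\pi_{\kappa_s+1},\qquad y_s=F_s(\kappa_s),\qquad d_s=\kappa_s/W_r-t.
\]
By Lemma~\ref{lem:threshold}, these $\tau_s$ may be used in Lemma~\ref{lem:chain}, and $j$ is sold in run $s$ with probability $y_s$, independently across runs.

Let $\rho_s=\tau_s\,[F_s(\kappa_s)-F_s(\kappa_s-1)]$ if $\kappa_s\ge0$, and let $\rho_s=0$ otherwise. The item sells when its price is $\pi_{\kappa_s}=\tau_s/2$. Hence $\rho_s$ is at most twice the conditional expected revenue from $j$ in run $s$. With $d^+=\max\{d,0\}$, we claim that
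\begin{equation}\label{eq:local}
y_s\tau_s\le3W(s)\,(1+d_s^+)\,\rho_s.
\end{equation}
To see this, assume $y_s>0$ and abbreviate $W=W_r$, $d=d_s$ and $q=\bar q_rD^2$. Then $y_s=q\,g_r(d)$, and
$F_s(\kappa_s)-F_s(\kappa_s-1)\ge q\,[g_r(d)-g_r(d-1/W)]$, also when $\kappa_s=0$. If $r<R$, then $g_r$ is continuous, and its derivative on $[d-1/W,d]$ is at least
\[
\frac{\ln2}{2}\min\{1,2^d\}\ge\frac{g_r(d)}{3(1+d^+)}.
\]
If $r=R$, then $W=1$ and $d$ is a non-negative integer, so $g_r(d)-g_r(d-1)=1=g_r(d)/(1+d)$. This proves~\eqref{eq:local}.

Next define
\[
m_s=\min_{s'>s}\tau_{s'}\quad(0\le s<H),\qquad Z=\sum_{s=1}^{H-1}y_sm_s,\qquad\widetilde Z=\sum_{s=1}^{H-1}y_s\ex[M_s].
\]
Let $s^*>s$ attain the minimum $m_s$. If $j$ is unsold in run $s^*$, then $M_s=m_s$. Otherwise $s^*<H$ and $M_s\le M_{s^*}$. Since $M_{s^*}$ depends only on runs after $s^*$, the second case contributes at most $y_{s^*}\ex[M_{s^*}]\le\widetilde Z$. Therefore $\ex[M_s]\le m_s+\widetilde Z$ for $0\le s<H$. By~\eqref{eq:mass}, we get $\widetilde Z\le Z+\widetilde Z/2$, so $\widetilde Z\le2Z$. The conditional expectation of $C_j$ is thus
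\begin{equation}\label{eq:Cj}
\ind\{j\in O\}\,\ex[M_0]+\widetilde Z\le\ind\{j\in O\}\,m_0+4Z.
\end{equation}

\medskip
\noindent\emph{Step 3: the charging argument.}
Let $\calw=\{s:d_s<420D_s\}$. We show that, whatever the thresholds are,
\begin{equation}\label{eq:charge}
Z\le32\sum_s\rho_s+86\sum_{s\in\calw}y_s\tau_s.
\end{equation}
Consider a node $s=(r,t,D)$ with $y_s>0$, and let $x=\kappa_s/W_r\in[0,B_r)$. Call $s$ \emph{near} if $d_s<4D$, and \emph{far} otherwise. We assign to $s$ a target node $e(s)$ and a coefficient $\beta_s$.
\begin{itemize}
\item[(a)] If $s$ is near and $D\ge2$, let $e(s)=(r,t,D/2)$ and $\beta_s=4$.
\item[(b)] If $s$ is near, $D=1$ and $t<2B_r$, let $e(s)=(r,t+1,1)$ and $\beta_s=4$.
\item[(c)] If $s$ is near, $D=1$ and $t=2B_r$, then $y_s>0$ forces $r<R$. Let $e(s)=(r+1,\lfloor\kappa_s/W_{r+1}\rfloor,1)$ and $\beta_s=1$.
\item[(d)] If $s$ is far, let $D'$ be the power of two in $(d_s/4,\,d_s/2]$. Let $t'$ be the integer with $t'\equiv z_r\pmod{D'}$ and $D'\le x-t'<2D'$. Let $e(s)=(r,t',D')$ and $\beta_s=4(D/D')^2$.
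\end{itemize}
In case (d) we have $2D\le D'<B_r$ and $t=x-d_s\le x-2D'<t'<B_r$. So in every case $e(s)$ is a node that comes after $s$.

We claim that the target $e=e(s)=(r',t',D')$ satisfies
\begin{equation}\label{eq:target}
y_s\le\beta_sF_e(\kappa_s+1)\qquad\text{and}\qquad(\kappa_s+1)/W_{r'}-t'\le9D'.
\end{equation}
The second inequality is immediate in each case. For the first, case (a) has $F_s=4F_e$. In case (b), we use $g_r(u)\le4g_r(u-1)$ if $r<R$, and $F_e(k+1)=F_s(k)$ for $k\ge0$ if $r=R$. In case (c),
\[
y_s\le2^{-B_r}\le B_{r+1}^{-8}\le\bar q_{r+1}\le F_e(\kappa_s).
\]
In case (d), the inequalities $d_s<4D'$ and $x-t'\ge D'$ give
\begin{equation}\label{eq:far}
y_s=\bar q_rD^2(1+d_s)\le\beta_s\,\bar q_rD'^2(1+D')\le\beta_sF_e(\kappa_s).
\end{equation}

Now fix a node $e=(r',t',D')$, and call the nodes $s$ with $e(s)=e$ its \emph{sources}. Each of the rules (a), (b) and (c) gives at most one source. A source under rule (d) has $t'-3D'<t<t'$, so there are at most $3D'/D$ such sources of each size $D\le D'/2$. Hence
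\begin{equation}\label{eq:beta}
\sum_{s:e(s)=e}\beta_s\le9+\sum_{D\le D'/2}\frac{12D}{D'}\le21.
\end{equation}
Together with~\eqref{eq:target}, this gives
\begin{equation}\label{eq:inflow}
\sum_{s:e(s)=e}y_s\le21\,\bar q_{r'}D'^2(1+9D')\le210\,\bar q_{r'}D'^3.
\end{equation}

Suppose first that $e\notin\calw$. Then $y_e\ge420\,\bar q_{r'}D'^3$, and in particular $e<H$. Every source has $m_s\le m_e$. By~\eqref{eq:inflow}, the sources of $e$ contribute at most $y_em_e/2$ to $Z$. Over all $e\notin\calw$, these contributions add up to at most $Z/2$.

Suppose next that $e\in\calw$. For each source $s$ we use $y_sm_s\le y_s\tau_e$ and distinguish four cases.
\begin{itemize}
\item If $s$ is near and $\kappa_e\le\kappa_s$, then $y_s\tau_e\le y_s\tau_s$. Note that $s\in\calw$.
\item If $s$ is near and $\kappa_e\ge\kappa_s+1$, then $y_s\tau_e\le\beta_sy_e\tau_e$ by~\eqref{eq:target}.
\item If $s$ is far and $\kappa_e\ge\kappa_s-W_rD'/2$, then $d_e\ge D'/2$. Hence $y_e\ge\bar q_rD'^2(1+D')/2$, and $y_s\tau_e\le2\beta_sy_e\tau_e$ by~\eqref{eq:far}.
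\item If $s$ is far and $\kappa_e<\kappa_s-W_rD'/2$, then $\tau_e\le2^{-u/8}\tau_s$ with $u=W_rd_s$. By~\eqref{eq:local} and $d_s\ge4$, we get $y_s\tau_e\le\frac{15}{4}\,u\,2^{-u/8}\rho_s\le16\rho_s$.
\end{itemize}
Every node is the source of at most one target. Adding all contributions and using~\eqref{eq:beta} yields
\[
Z\le\frac Z2+16\sum_s\rho_s+(1+42)\sum_{s\in\calw}y_s\tau_s,
\]
which is~\eqref{eq:charge}.

To bound $m_0$, consider the node $s=(1,0,1)$. It lies in $\calw$ because $d_s<64$. If $\kappa_s=-1$, then $m_0\le\pi_0=L/2$. Otherwise $y_s\ge\bar q_1\ge2^{-48}$, and $m_0\le\tau_s\le2^{48}y_s\tau_s$. We combine this with~\eqref{eq:local}, \eqref{eq:Cj} and~\eqref{eq:charge}, and remove the conditioning. The result is
\begin{equation}\label{eq:weights}
\ex[C_j]\le\tfrac L2\,\ind\{j\in O\}+O(1)\cdot\ex\Bigl[\sum_{s=(r,t,D)}\omega_r(D,d_s)\,\rho_s\Bigr],
\end{equation}
where $\omega_r(D,d)=1+W_r(1+d^+)\,\ind\{d<420D\}$.

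\medskip
\noindent\emph{Step 4: averaging over the schedule.}
If $d<420D$, then $1+d^+\le421D$. Since $D$ ranges over powers of two, every real $d$ satisfies
\begin{equation}\label{eq:geom}
\sum_D\frac{\omega_r(D,d)}{D}\le2+W_r(1+d^+)\cdot\frac{842}{1+d^+}\le844\,W_r.
\end{equation}
Let $\ex_{r,t,q}$ denote expectation over one run with independent prices drawn from $F_{r,t,q}$, and let $d$ and $\rho$ be the quantities of Step~2 for item $j$ in that run. A triple $(r,t,D)$ is a node with probability $1/D$, independently of $\bar q_r$. For each $D$, the number $\bar q_rD^2$ is uniform on a subset containing more than half of $\calq_r$. So the expectation on the right of~\eqref{eq:weights} is at most
\[
\sum_{r=1}^R\sum_{t=0}^{2B_r}\frac{2}{|\calq_r|}\sum_{q\in\calq_r}\ex_{r,t,q}\Bigl[\rho\sum_D\frac{\omega_r(D,d)}{D}\Bigr]
\le1688\sum_{r,t,q}\frac{W_r}{|\calq_r|}\,\ex_{r,t,q}[\rho].
\]
Algorithm~\ref{alg:sta} selects $(r,t,q)$ with probability
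\[
\frac{1}{R(2B_r+1)|\calq_r|}\ge\frac{W_r}{3TR\,|\calq_r|},
\]
and it then earns at least $\ex_{r,t,q}[\rho]/2$ from item $j$ in expectation. The last sum is therefore $O(TR)\cdot\ex[\alg_j]$. This proves~\eqref{eq:goal}.
\end{proof}

\subsection{Lower Bound for Static Pricing}
\label{sec:lb}

The factor $\log^*\theta$ cannot be removed, however the prices are correlated.

\begin{thm}\label{thm:lb}
If $K\ge\theta^3$, every randomized static pricing algorithm has competitive ratio $\Omega(\log\theta\cdot\log^*\theta)$ for monotone submodular buyers. This holds under every tie-breaking rule, even if all non-zero marginal values lie in $[L,U]$ and the seller knows $\opt$.
\end{thm}

We first describe the hard instances. Let $h$ be a large integer, let $J\in[h]$, and put $\varepsilon=J/h$ and $\Lambda=2^{4h}$. An instance is specified by a \emph{depth} $\sigma\in[h]$ and a number $\ell\in\{2h+1,\dots,3h\}$. Put $V=2^\ell$ and $G=\Lambda/V\ge2^h$.

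There are $h$ classes of $G$ buyers each. The classes arrive in the order $k=h,h-1,\dots,1$. Each buyer of class $k$ has her own \emph{pool} $P$ of $2^\sigma V/2^k$ items, which no other buyer values. There is also a set $\calc$ of $JG$ \emph{common} items. The buyer's valuation is
\begin{equation}\label{eq:hard}
v(S)=\Bigl(1-\frac1h\Bigr)\min\bigl\{V,\ 2^k|S\cap P|+V|S\cap\calc|\bigr\}+\frac1h\min\bigl\{V,\ 2^k|S\cap P|\bigr\}.
\end{equation}
She obtains her full value $V$ from a $2^{-\sigma}$ fraction of her pool, and one common item is an almost perfect substitute. The function $v$ is a sum of two budget-additive functions, so it is monotone and submodular. Its non-zero marginal values lie in $[2/h,\,2^{3h}]$. Giving each buyer her pool shows that $\opt=h\Lambda$ for all $\sigma$ and $\ell$. The instance uses at most $2^{5h+1}$ items.

Suppose that the prices are independent copies of a random variable $p\in(0,\infty]$. Define
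\[
\Phi(k)=\Pr[p\le2^k],\qquad\zeta=\Phi(h),\qquad w=\lfloor J\zeta/8\rfloor.
\]
For every integer $\sigma\ge1$, let $c_\sigma$ be the least $k\in\{0,\dots,h\}$ with $\Phi(k)\ge2^{1-\sigma}$, and let $c_\sigma=h$ if there is no such $k$. The sequence $c_\sigma$ is non-increasing. Let $\rev(\sigma)$ be the expected revenue at depth $\sigma$, with $\ell$ uniformly random, divided by $\Lambda$.

\begin{lem}\label{lem:hard}
For all large $h$, every $\sigma\in[h]$ and every way of breaking ties:
\begin{itemize}
\item[(i)] $\rev(\sigma)\le\min\{9,\ 2\varepsilon+2^{\sigma+1}\zeta\}$;
\item[(ii)] if $w\ge\lceil\log h\rceil$, then $\rev(\sigma)\le6\varepsilon+2^{\sigma+1}\Phi(c_\sigma-w)\,\ind\{c_\sigma>w\}$.
\end{itemize}
\end{lem}

The proof is in Appendix~\ref{app:hard}. The idea of part (ii) is that the classes well above $c_\sigma$ buy cheaply from their pools and leave the common items untouched. Those items then go to the classes near $c_\sigma$, which would otherwise pay a large part of their value.

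\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We may assume that $\theta$ is large. Let $h=\lfloor\frac14\log\theta\rfloor$, so that $K\ge2^{12h}$. After scaling by $Lh/2$, all non-zero marginal values in~\eqref{eq:hard} lie in $[L,U]$. We work with the unscaled values. It suffices to give a random instance on which every fixed price vector has small expected revenue.

For a positive integer $Q$, define $a_0=0$ and $a_{r+1}=a_r+Q^32^{a_r}$. Choose the largest $Q$ for which $a_Q\le\frac12\log h$. Since $a_1=Q^3$ and $a_{r+1}\le4^{a_r}$ for $r\ge1$, we have $Q=\Omega(\log^*h)$. Also $Q\le\log h$. Set $J=\lceil h/Q\rceil$, so that $1/Q\le\varepsilon\le2/Q$.

The random instance is as follows. Draw $r$ uniformly from $[Q]$, and draw $\sigma$ uniformly from the $r$-th \emph{group} of depths $\{a_{r-1}+1,\dots,a_r\}$. Draw $\ell$ uniformly. Map the items of the instance into $[K]$ by a uniformly random injection, and let the remaining items be worthless.

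Fix a price vector. The prices of the relevant items are a sample without replacement from its entries. They can be coupled with independent samples from its entries, except with probability at most $(2^{5h+1})^2/(2K)\le2^{1-2h}$. Revenue never exceeds $h\Lambda$. Hence the expected revenue is at most $(\ex_\sigma[\rev(\sigma)]+1/h)\Lambda$, where $p$ is a uniformly random entry of the vector.

Call a depth $\sigma\le a_Q$ \emph{profitable} if $\rev(\sigma)>10\varepsilon$. We claim that the random depth is profitable with probability at most $5/Q$. Suppose that a profitable depth exists, and let $\sigma_0$ be the least one. Lemma~\ref{lem:hard}(i) gives $\zeta>4\varepsilon2^{-\sigma_0}$, so
\[
\frac{J\zeta}{8}>\frac{\varepsilon^2h\,2^{-\sigma_0}}{2}\ge\frac{\sqrt h}{2\log^2h}.
\]
For large $h$, it follows that $w\ge\lceil\log h\rceil$ and $w\ge\varepsilon^2h\,2^{-\sigma_0}/4$.

Let $i=\lceil\log(1/\varepsilon)\rceil\le1/\varepsilon$. By Lemma~\ref{lem:hard}(ii), every profitable $\sigma$ has $c_\sigma>w$ and
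\[
\Phi(c_\sigma-w)>\varepsilon\,2^{1-\sigma}\ge2^{1-(\sigma+i)}.
\]
Thus $c_\sigma-c_{\sigma+i}\ge w$. The sequence $c_\sigma$ is non-increasing and lies in $[0,h]$, so $\sum_{\sigma\ge1}(c_\sigma-c_{\sigma+i})\le ih$. The number of profitable depths is therefore at most
\[
\frac{ih}{w}\le\frac{4\cdot2^{\sigma_0}}{\varepsilon^3}\le4Q^32^{\sigma_0}.
\]
Let $\sigma_0$ belong to group $r_0$. Earlier groups contain no profitable depth, and group $r_0$ has probability $1/Q$. Each depth in a later group has probability at most $1/(Q^42^{a_{r_0}})$, and $\sigma_0\le a_{r_0}$. So the profitable depths in later groups have total probability at most $4/Q$. This proves the claim.

By the claim and Lemma~\ref{lem:hard}(i), the expected revenue is at most
\[
\Bigl(10\varepsilon+9\cdot\frac5Q+\frac1h\Bigr)\Lambda\le\frac{66\Lambda}{Q}=\frac{66\,\opt}{hQ}.
\]
The competitive ratio is thus at least $hQ/66=\Omega(\log\theta\cdot\log^*\theta)$.
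\end{proof}

\subsection{Pricing with an Estimate of the Optimum}

The algorithms of~\cite{BBM,CHK} are given an estimate of $\opt$ in place of the bounds $L$ and $U$. Our results carry over to that model.

\begin{cor}\label{cor:K}
Suppose that buyers are monotone submodular and that, in place of Assumption~\ref{ass:bounded}, the seller is given $A$ with $A\le\opt\le2A$. The optimal competitive ratio is $\Theta(\log K\cdot\log^*K)$ for static item pricing and $\Theta(\log K)$ for dynamic item pricing.
\end{cor}

\begin{proof}
Assumption~\ref{ass:bounded} holds with $U=2A$ and $L=A/K$, so Theorems~\ref{thm:dyn} and~\ref{thm:ub} apply with $\theta=2K$. The static lower bound is Theorem~\ref{thm:lb} with $\theta=K^{1/3}$. The dynamic lower bound is an example from~\cite{BBM}. A single buyer with $v(S)=\sum_{i\le|S|}1/i$ pays at most $1/|S|$ for each item of her bundle $S$. So the revenue is at most $1$, while $\opt\ge\ln K$.
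\end{proof}

\section{Static Pricing with a Single Price}

Algorithm~\ref{alg:sta} treats all buyers alike, but it may give different prices to two copies of the same good. We now consider the rule studied in~\cite{BBM}, which uses one price for every item and every buyer.

\begin{thm}\label{thm:single}
For monotone submodular buyers under Assumption~\ref{ass:bounded}, a single price drawn uniformly from $\{\pi_0,\dots,\pi_{T-1}\}$ has competitive ratio at most $4T(T+1)=O(\log^2\theta)$. If $K\ge\theta^3$, every randomized single-price algorithm has competitive ratio $\Omega(\log^2\theta/\log\log\theta)$, even if it knows $\opt$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:chain} to the runs at prices $\pi_0,\dots,\pi_T$, in this order. Let $X_k$ be the set of items sold at price $\pi_k$. An item that is unsold at price $\pi_k$ has marginal value at most $\pi_k$ to every buyer, and we use this bound for $\tau_{j,s}$.

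Each non-zero term of $C_j$ is then the next price in the sequence at which $j$ is unsold. Only the term $M_{j,0}$ can equal $\pi_0$. A term can equal $\pi_{k+1}$ with $k\ge0$ only if $j\in X_k$, and $C_j$ has $T+1$ terms. Hence
\[
\opt\le\pi_0|O|+(T+1)\sum_{k=0}^{T-1}2\pi_k|X_k|\le\frac{\opt}{2}+2T(T+1)\,\ex[\alg].
\]

For the lower bound, use the instances of Section~\ref{sec:lb} with $h=\lfloor\frac14\log\theta\rfloor$, $\sigma=1$, $J=8\lceil\log h\rceil$ and uniformly random $\ell$. For a fixed single price, $\Phi$ takes only the values $0$ and $1$. If $\zeta=0$, Lemma~\ref{lem:hard}(i) gives $\rev(1)\le2\varepsilon$. If $\zeta=1$, then $w=\lceil\log h\rceil$ and $\Phi(k)=0$ for $0\le k<c_1$, so Lemma~\ref{lem:hard}(ii) gives $\rev(1)\le6\varepsilon$. The ratio is at least $h/(6\varepsilon)=\Omega(h^2/\log h)$.
\end{proof}

As in Corollary~\ref{cor:K}, both bounds hold with $K$ in place of $\theta$ when $\opt$ is known within a factor of two. The upper bound does not use Lemma~\ref{lem:threshold}. It therefore remains valid when the arrival order and the tie-breaking are chosen after the price is revealed.

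\section{Conclusions and Future Directions}

For unknown submodular buyers in a fixed adversarial order, the optimal competitive ratio for revenue is $\Theta(\log\theta\cdot\log^*\theta)$ with static item prices and $\Theta(\log\theta)$ with dynamic item prices. Forbidding price changes thus costs a factor $\Theta(\log^*\theta)$. Requiring in addition that all items have the same price raises the ratio to $\log^2\theta$, up to a factor $O(\log\log\theta)$.

Three questions remain open. (i) What is the optimal ratio when goods have many copies and all copies of a good must share a price? Theorem~\ref{thm:ub} does not cover this case, and Theorems~\ref{thm:lb} and~\ref{thm:single} place the worst-case ratio between $\Omega(\log\theta\cdot\log^*\theta)$ and $O(\log^2\theta)$. (ii) Can static prices beat $O(\log^2\theta)$ when the arrival order may depend on the prices? (iii) Do static prices achieve $O(\log\theta)$ for coverage valuations?

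\appendix

\section{Proof of Theorem~\ref{thm:dyn}}
\label{app:dyn}

Let $S_n$ be the bundle that buyer $n$ would choose from the items left for her if $i_n=0$. It depends only on the base prices and on $i_1,\dots,i_{n-1}$. We bound the values of these bundles by the revenue, and then do the same for the marginal values of the optimal items.

\smallskip
\noindent\emph{Bundle values.} Condition on the base prices and on $i_1,\dots,i_{n-1}$. Let $u^{(i)}$ and $x^{(i)}$ be the utility and the payment of buyer $n$ when $i_n=i$. When prices double she can keep the same bundle, so $u^{(i+1)}\ge u^{(i)}-x^{(i)}$. Also $u^{(T)}=0$, because all prices are then at least $\pi_T$. Hence
\[
v_n(S_n)=u^{(0)}+x^{(0)}\le2x^{(0)}+\sum_{i=1}^{T-1}x^{(i)}\le2T\,\ex\bigl[x^{(i_n)}\bigr].
\]
Summing over the buyers gives $\sum_n\ex[v_n(S_n)]\le2T\,\ex[\alg]$.

\smallskip
\noindent\emph{Marginal values.} For $j\in O_n$, let $\mu_j$ be the value of $v_n(j\mid S_n)$ when $b_j$ is replaced by $\infty$. It depends only on the other base prices and on $i_1,\dots,i_{n-1}$. Condition on these.

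If $b_j<\mu_j$ and $i_n=0$, then $j$ is sold to one of the first $n$ buyers. Otherwise these buyers would act as they do when $b_j=\infty$, and buyer $n$ would gain by adding $j$ to her bundle. The sale earns at least $b_j$.

If $\mu_j>\pi_0$, there is $k<T$ with $\pi_k<\mu_j\le2\pi_k$. The event $\{b_j=\pi_k,\ i_n=0\}$ has probability $1/(4T)$, so the conditional expected revenue from $j$ is at least $\mu_j/(8T)$. It follows that $\ex[\mu_j]\le L/2+8T\,\ex[\alg_j]$.

\smallskip
\noindent\emph{Combining the bounds.} Let $O_n'=\{j\in O_n:b_j=\infty\}$. The sets $O'_n$ and $O_n\setminus O'_n$ have the same distribution, so subadditivity gives $\ex[v_n(O'_n)]\ge v_n(O_n)/2$. Monotonicity and submodularity give
\[
v_n(O'_n)\le v_n(S_n)+\sum_{j\in O'_n}\mu_j.
\]
Each $\mu_j$ is independent of $b_j$. Taking expectations and summing over $n$, we obtain
\[
\frac{\opt}{2}\le2T\,\ex[\alg]+\frac12\sum_{j\in O}\ex[\mu_j]\le6T\,\ex[\alg]+\frac{L|O|}{4}.
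\]
Since $L|O|\le\opt$, this gives $\opt\le24T\,\ex[\alg]$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:hard}}
\label{app:hard}

Write $c=c_\sigma$, and measure expected revenue in units of $\Lambda$. Prices are positive, so a buyer of class $k$ takes at most one common item, at most $V/2^k$ items of her pool, and nothing else. The pool items she takes are the cheapest ones. She pays at most $2^k$ for a pool item and at most $V$ in total. For every price $p$ and integer $a$, a geometric sum gives
\begin{equation}\label{eq:sum}
\sum_{k\le a:\ 2^k\ge p}\frac{p}{2^k}\le2\cdot\ind\{p\le2^a\}.
\end{equation}

\smallskip
\noindent\emph{Common items.} For a given $\ell$, they earn at most $J\,\ex[(p/2^\ell)\,\ind\{p\le2^\ell\}]$. By~\eqref{eq:sum}, the average of this over the $h$ values of $\ell$ is at most $2J/h=2\varepsilon$.

\smallskip
\noindent\emph{Pool items.} The pools of class $k$ earn at most $2^\sigma\ex[(p/2^k)\,\ind\{p\le2^k\}]$. By~\eqref{eq:sum},
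\begin{equation}\label{eq:low}
\text{the pools of the classes }k\le a\text{ together earn at most }2^{\sigma+1}\Phi(a).
\end{equation}

Consider a buyer of a class $k>c$. Then $c<h$, so $\Phi(c)\ge2^{1-\sigma}$. Call her \emph{supplied} if her pool contains at least $V/2^k$ items of price at most $2^c$. The number of such items is binomial with mean at least $2V/2^k\ge2^{h+2}$. By Chebyshev's inequality, a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $4/\mu$. So she is supplied except with probability at most $2^{-h}$. A supplied buyer pays at most $2^{c-k}V$ for pool items. Hence
\begin{equation}\label{eq:high}
\text{the pools of a class }k>c\text{ earn at most }2^{c-k}+2^{-h}.
\end{equation}

\smallskip
\noindent\emph{Part (i).} Taking $a=h$ in~\eqref{eq:low} gives $\rev(\sigma)\le2\varepsilon+2^{\sigma+1}\zeta$. For the other bound, the pools of the classes below $c$ earn at most $4$, by~\eqref{eq:low} and the definition of $c$. Class $c$, if it exists, pays at most $1$. The pools of the classes above $c$ earn at most $2$ by~\eqref{eq:high}, and the common items earn at most $2$. The total is at most $9$.

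\smallskip
\noindent\emph{Part (ii).} Let $\lambda=\lceil\log h\rceil\le w$. Call class $k$ \emph{high} if $k>c+\lambda$, \emph{middle} if $c-w<k\le c+\lambda$, and \emph{low} if $k\le c-w$. The three kinds arrive in this order. By~\eqref{eq:low}, the pools of the low classes earn at most $2^{\sigma+1}\Phi(c-w)\,\ind\{c>w\}$. By~\eqref{eq:high}, the pools of the high classes earn at most $2^{-\lambda}+h2^{-h}\le2/h$.

A supplied high buyer takes no common item. Indeed, while she holds fewer than $V/2^k$ pool items, another one has marginal value at least $2^k/h>2^c$, and one is available at a price of at most $2^c$. So each of her optimal bundles contains $V/2^k$ pool items, and a common item then adds no value.

Let $\mathcal{E}$ be the event that at most $G$ high buyers are not supplied and at least $4wG$ common items have price at most $2^h$. The first condition fails with probability at most $h2^{-h}$, by Markov's inequality. The number of common items with price at most $2^h$ is binomial with mean $JG\zeta\ge8wG$. So the second condition fails with probability at most $4/(8wG)\le2^{-h}$. Revenue is at most $h$ in our units, so the complement of $\mathcal{E}$ contributes at most $h(h+1)2^{-h}\le1/h$.

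On $\mathcal{E}$, the high buyers take at most $G$ common items, and there are at most $2wG$ middle buyers. Every middle buyer therefore finds an unsold common item of price at most $2^h$. Her utility is at least $(1-1/h)V-2^h$ and her value is at most $V$, so she pays at most $V/h+2^h\le2V/h$. Together, the middle buyers pay at most $4w/h\le\varepsilon/2$ in our units.

Adding these bounds and using $1/h\le\varepsilon$, we obtain
\[
\rev(\sigma)\le2\varepsilon+\frac2h+\frac1h+\frac\varepsilon2+2^{\sigma+1}\Phi(c-w)\,\ind\{c>w\}\le6\varepsilon+2^{\sigma+1}\Phi(c-w)\,\ind\{c>w\}.
\]
\hfill$\square$

\end{document}
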